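# Second order optimality conditions for shape functionals with a degenerate boundary density

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sum of a boundary integral and a domain integral is minimized near a stationary $C^2$-domain $\Omega\subset\mathbb R^n$, subject to finitely many equality constraints of the same type. The boundary density $g\ge 0$ of the Lagrangian is of class $C^2$ and dominates those of the constraints, but its zero set is arbitrary. Competitors $E$ are the sets of finite perimeter that are $L^1$-close to $\Omega$ and agree with it outside a fixed bounded region. For linearly independent constraints we determine the optimal constant of growth with respect to $\int_{E\Delta\Omega}\operatorname{dist}(\cdot,\partial\Omega)$. It is the minimum of the $L^2$-coercivity constant of the second derivative and of a pointwise quantity at the zeros of $g$. If all zeros lie on $\partial\Omega$ and are nondegenerate and isotropic, the second derivative alone gives this constant for $n\le 8$, but in general not for $n\ge 9$. The theory is applied to the Dido problem with density $|z|^2$ for sets in a fixed ball.

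**Keywords:** shape optimization, second order conditions, degenerate Legendre condition, weighted perimeter.

## 1. Introduction

A positive second shape derivative does not automatically make a stationary domain optimal, because it is coercive only in a norm weaker than the norm of differentiability. Eppler (2000) overcame this difficulty for the functionals $\int_\Omega h$ and $\int_{\partial\Omega}g$ on planar starshaped domains. He requires $L^2$-coercivity for domain integrals (his Theorem 2). For boundary integrals he requires $H^1$-coercivity and obtains optimality in a $C^2$-neighbourhood (his Theorem 3), also under finitely many equality constraints (his Corollary 4).

A general theory for smooth perturbations is due to Dambrine and Lamboley (2019). For functionals of area type, optimality in much larger neighbourhoods was proved by White (1994) and Morgan and Ros (2010), and with quadratic growth by Acerbi, Fusco and Morini (2013), De Philippis and Maggi (2014), and Inauen and Marchese (2018). Certain isolated singularities of the boundary are admitted by Wang (2020) and by Marshall-Stevens and Niu (2026). These results on area use uniform ellipticity, which for our functionals means $g>0$. The other extreme, $g\equiv0$, belongs to bang-bang control (see Christof and Wachsmuth, 2018).

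However, optimality only forces $g\ge0$ (Eppler, 2000, Remark 20), and zeros on an optimal boundary do occur. The isoperimetric sets for the density $|z|^p$, $p>0$, are the balls whose boundary passes through the origin (Dahlberg et al., 2010, Boyer et al., 2016). We know of no earlier general second order theory for this situation.

In this paper $g\ge0$ is a $C^2$-function with arbitrary zero set $Z$. For linearly independent constraints whose boundary densities are bounded by a multiple of $g$, we prove in Theorem 2 that the objective $J_0$ satisfies

$$\liminf_{|E\Delta\Omega|\to0}\frac{J_0(E)-J_0(\Omega)}{\int_{E\Delta\Omega}\operatorname{dist}(z,\partial\Omega)\,dz}=\min\{\gamma_Q,\gamma_Z\}.$$

Here $E$ runs through the feasible sets of finite perimeter that agree with $\Omega$ outside a fixed bounded region, and $\gamma_Q$ is the $L^2$-coercivity constant of the second derivative. The number $\gamma_Z$ is an infimum over $Z$. Off the boundary it expresses a sign condition on the topological derivative (cf. Sokołowski and Żochowski, 1999). On the boundary it involves a nonlinear Hardy constant of quadratic polynomials. The formula contains the three results of Eppler. Its second term cannot be omitted, even for a single nondegenerate zero on a circle in the plane.

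Several ideas are borrowed. Identity (1) is the usual calibration identity, as in De Philippis and Maggi (2014). Constraints are penalized as in Dambrine and Lamboley (2019). The splitting of a variation into a weak and a concentrated part follows the philosophy of Grabovsky and Mengesha (2007). Our Hardy constant plays a role similar to that of the weighted inequality for minimal cones in Niu (2026). No regularity theory for minimizers is used in the proof of Theorem 2.

Sections 2 and 3 contain the derivatives and the Hardy constant, Section 4 the optimality conditions, and Section 5 the Dido problem.

## 2. Perturbations of finite perimeter and first derivatives

Let $n\ge2$ and $N=n-1$. Let $\Omega\subset\mathbb R^n$ be a bounded open set with $C^2$-boundary $\Gamma$, outer normal $\nu$, principal curvatures $\kappa_j$ and $H=\sum\kappa_j$. The signed distance $d$ to $\Gamma$ is negative in $\Omega$. We fix a bounded open Lipschitz set $D\supset\Gamma$ and call a set $E$ of finite perimeter *admissible* if $E\Delta\Omega\subset D$. Standard facts on such sets are taken from Ambrosio, Fusco and Pallara (2000).

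For $g_i\in C^2(\mathbb R^n)$ and $h_i\in C^1(\mathbb R^n)$ put $J_i(E)=\int_{\partial^*E}g_i\,dS+\int_Eh_i\,dz$. We study the problem

$$J_0(E)\to\inf\quad\text{subject to}\quad J_i(E)=J_i(\Omega),\quad i=1,\dots,m,$$

where $m=0$ is allowed. Admissible sets that satisfy the constraints are called *feasible*.

Near $\Gamma$ we write $(x,y)$ for the point $x+y\nu(x)$, $x\in\Gamma$. Fix $\xi\in C^1_c(D;\mathbb R^n)$ with $|\xi|\le1$ and $\xi=\nabla d$ near $\Gamma$, and put

$$\phi_i=\operatorname{div}(g_i\xi)+h_i,\qquad \phi=(\phi_1,\dots,\phi_m),\qquad w=1_E-1_\Omega,\qquad v=|w|.$$

The Gauss–Green formula gives

$$J_i(E)-J_i(\Omega)=\int_{\partial^*E}g_i\,(1-\xi\cdot\nu_E)\,dS+\int w\,\phi_i\,dz.\tag{1}$$

For small $u\in C^1(\Gamma)$ let $\Omega_u$ be the perturbed domain bounded by the graph $y=u(x)$. By (1), the derivative of $J_i(\Omega_u)$ at $u=0$ is $\ell_i(u)=\int_\Gamma\phi_iu$. We write $\ell=(\ell_1,\dots,\ell_m)$ and call $\Omega$ *regular* if $\ell_1,\dots,\ell_m$ are linearly independent.

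Let $L=J_0-\sum_{i\ge1}\lambda_iJ_i$ be a Lagrangian, with boundary density $g$ and domain density $h$. We assume throughout:

- **(A1)** $\partial_\nu g+Hg+h=0$ on $\Gamma$, that is, $\Omega$ is stationary for $L$.
- **(A2)** $g\ge0$ in a neighbourhood of $\overline D$.
- **(A3)** $|g_i|\le Cg$ on $\overline D$ for $i=1,\dots,m$.

REMARK 1. Assumption (A3) holds if the constraints are domain integrals, and also if $g>0$ on $\overline D$. By (A2) and the inequality of Glaeser (1963), $\sqrt g$ is Lipschitz on $\overline D$, with a constant $K\ge1$. Thus $|\nabla g|\le2K\sqrt g$.

We put $Z=\{z\in\overline D: g(z)=0\}$ and $\rho=\sqrt g\,|_\Gamma$. To an admissible $E$ we associate the measure $\mu=g\,(1-\xi\cdot\nu_E)\,dS$ on $\partial^*E$ and the numbers

$$A=\int|d|\,v\,dz,\qquad X=\mu(\mathbb R^n),\qquad R=A+X.$$

Every measurable $S\subset\mathbb R$ satisfies $|S|^2\le4\int_S|y|\,dy$. Hence, in a thin tube around $\Gamma$ and for $G\subset\Gamma$,

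$$|\{(x,y)\in E\Delta\Omega: x\in G\}|^2\le C\,|G|\,A.\tag{2}$$

Since $D$ is bounded, we also have $|E\Delta\Omega|^2\le CA$.

## 3. Second derivatives and a nonlinear Hardy constant

Let $\|\cdot\|$ be the norm of $L^2(\Gamma)$, and define

$$q=\partial_{\nu\nu}g+H\partial_\nu g-g\sum\kappa_j^2+\partial_\nu h,$$

$$Q(u)=\int_\Gamma g|\nabla u|^2+qu^2,\qquad \|u\|_g^2=\int_\Gamma g|\nabla u|^2+u^2.$$

LEMMA 1. *The function $V=(\operatorname{div}(g\xi)+h)/d$ extends continuously to $\overline D$, with $V=q$ on $\Gamma$ and $V=h/d$ on $Z\setminus\Gamma$. For admissible $E$,*

$$L(E)-L(\Omega)=X+\int V|d|\,v\,dz.\tag{3}$$

*Moreover, as $\|u\|_{C^1}\to0$,*

$$L(\Omega_u)-L(\Omega)=\tfrac12Q(u)+o(\|u\|_g^2),\qquad A(\Omega_u)=\tfrac12\|u\|^2+o(\|u\|^2).\tag{4}$$

*Proof.* Near $\Gamma$ the numerator of $V$ equals $g_y+g\sum\kappa_j/(1+y\kappa_j)+h$. It vanishes for $y=0$ by (A1), and its $y$-derivative is continuous and equals $q$ there. On $Z$ both $g$ and $\nabla g$ vanish. Now (3) follows from (1).

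For graphs, $X=(\frac12+o(1))\int_\Gamma g(x,u)|\nabla u|^2$, and Remark 1 gives

$$|g(x,u)-\rho^2|\,|\nabla u|^2\le(2K\rho|u|+K^2u^2)|\nabla u|^2\le C\|\nabla u\|_\infty(\rho^2|\nabla u|^2+u^2).$$

Together with the continuity of $V$ this proves (4). ■

The coercivity constant of the second derivative is

$$\gamma_Q=\inf\{Q(u): u\in H^1(\Gamma),\ \|u\|=1,\ \ell(u)=0\}.$$

We abbreviate $Q_\gamma(u)=Q(u)-\gamma\|u\|^2$.

LEMMA 2. *For $\gamma<\gamma_Q$ there is an $M\ge0$ such that*

$$Q_\gamma(u)+M|\ell(u)|^2\ge0\quad\text{for all }u\in H^1(\Gamma).\tag{5}$$

*If $u$ vanishes on $Z\cap\Gamma$ and $u_Z\in L^2(\Gamma)$ vanishes outside $Z$, then also*

$$Q_\gamma(u)+\int_\Gamma(q-\gamma)u_Z^2+M|\ell(u+u_Z)|^2\ge0.\tag{6}$$

*Proof.* Write $u=u_0+u_1$ with $\ell(u_0)=0$ and $\|u_1\|_{C^2}\le C|\ell(u)|$. After an integration by parts, the mixed term in $Q_\gamma(u_0+u_1)$ is bounded by $C\|u_0\|\,|\ell(u)|$. Since $Q_\gamma(u_0)\ge(\gamma_Q-\gamma)\|u_0\|^2$, Young's inequality gives (5).

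For $\psi\in C^1(\Gamma)$ let $\psi_j=(1-j\rho)_+\psi$. Then $\psi_j\to1_Z\psi$ in $L^2$, and $\int g|\nabla\psi_j|^2\le C|\{0<\rho<1/j\}|\to0$. Applying (5) to $u+\psi_j$ proves (6) for $u_Z=1_Z\psi$. The general case follows by density. ■

COROLLARY 1. *If $\gamma_Q>0$, there is a $c>0$ with $J_0(\Omega_u)-J_0(\Omega)\ge c\|u\|_g^2$ for all feasible $\Omega_u$ with $\|u\|_{C^1}$ small.*

*Proof.* By (5) and the boundedness of $q$ we have $Q(u)+M|\ell(u)|^2\ge c'\|u\|_g^2$. Feasibility, (1) and (A3) give $\ell(u)=o(\|u\|_g)$. Now use (4). ■

Steep perturbations near a zero of $g$ are not seen by $Q$. To measure them, write $z=(x,y)\in\mathbb R^N\times\mathbb R$ and $\mathbb R^n_-=\{y<0\}$. For a polynomial $P\ge0$ of degree at most two define

$$\Lambda(P)=\inf_E\ \frac{\int_{\partial^*E}P\,(1-\nu_E\cdot e_n)\,dS}{\int_{E\Delta\mathbb R^n_-}|y|\,dz},\tag{7}$$

where $E$ has locally finite perimeter and $E\Delta\mathbb R^n_-$ is bounded and of positive measure. This number is invariant under translations in $x$ and under $P\mapsto r^2P(\cdot/r)$.

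For $z\in Z\cap\Gamma$ identify $\mathbb R^N\times\mathbb R$ with $T_z\Gamma\times\mathbb R\nu(z)$. Let $\mathcal P(z)$ be the set of all locally uniform limits

$$P=\lim_{j\to\infty} r_j^{-2}g(x_j+r_j\,\cdot),\qquad x_j\in\Gamma,\quad x_j\to z,\quad r_j\downarrow0.$$

By Taylor's formula these are nonnegative polynomials with Hessian $D^2g(z)$, and $\sqrt P$ is $K$-Lipschitz. One of them is $P_z(\zeta)=\frac12D^2g(z)[\zeta,\zeta]$. We put

$$\Lambda(z)=\inf\{\Lambda(P):P\in\mathcal P(z)\}.$$

For a vector $p=(p_x,p_y)$ at a point with $y\ne0$ we use the notation $F(p)=|p|+\operatorname{sgn}(y)\,p_y$.

LEMMA 3. *Let $\sqrt P$ be $K$-Lipschitz. Then*

$$\sqrt{P(x,y)}\ge\min\Big\{K,\frac{\Lambda(P)}{8nK}\Big\}\,|y|,\tag{8}$$

*and every Lipschitz function $\psi\ge0$ with bounded support satisfies*

$$\int_{\pm y>0}P\,F(\nabla\psi)\ge\Lambda(P)\int_{\pm y>0}|y|\,\psi.\tag{9}$$

*Proof.* Suppose $a=\sqrt{P(x,y)}<K|y|$. Adding or removing the ball of radius $r<|y|$ around $(x,y)$ gives $\Lambda(P)\le2n(a+Kr)^2/(r|y|)$. Letting $r\downarrow a/K$ proves (8). For (9), add the set $\{\psi>s,\ y>0\}$ to $\mathbb R^n_-$, or remove $\{\psi>s,\ y<0\}$ from it, and integrate over $s$ by the coarea formula. ■

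THEOREM 1. *We have $\Lambda(|z|^2)=N^2/4$ for $2\le n\le8$, and $\Lambda(|z|^2)<N^2/4$ for $n\ge9$.*

*Proof.* For $E=\{y<\varepsilon u(x)\}$ with $u\in C_c^1(\mathbb R^N)$, the quotient in (7) tends to $\int|x|^2|\nabla u|^2/\int u^2$ as $\varepsilon\to0$. The infimum of this expression is the Hardy constant $N^2/4$. Hence $\Lambda(|z|^2)\le N^2/4$.

Let $N\le7$. With $s=(|x|/|z|)^{N+4}$ consider the $C^1$-field

$$W=\frac N4\Big[(yz-|z|^2e_n)+s\,(yz+|z|^2e_n)\Big].\tag{10}$$

It vanishes for $y=0$. The two fields in round brackets have divergences $Ny$ and $(N+4)y$. Since $z\cdot\nabla s=0$ and $|z|^2s_y=-(N+4)sy$, we get $\operatorname{div}W=N^2y/4$.

We claim that $\big||z|^2e_n+W\big|\le|z|^2$. For $|z|=1$,

$$|e_n+W|^2=|x|^2\Big(1-\frac N4(1-s)\Big)^2+y^2\Big(1+\frac N2s\Big)^2,$$

so the claim is equivalent to

$$4y^2s\,(4+Ns)\le|x|^2(1-s)(8-N+Ns).$$

By continuity we may assume $|x|=e^{-\tau}$ with $0<\tau<\infty$. With $\alpha=\frac{N+2}{2(N+4)}$ we have

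$$\frac{|x|^2(1-s)}{y^2s}=s^{-\alpha}\,\frac{\sinh((N+4)\tau/2)}{\sinh\tau}\ge\frac{N+4}{2}\,s^{-\alpha}.$$

It therefore suffices to show that $G(s)=s^{-\alpha}(8-N+Ns)/(4+Ns)$ is at least $G(1)=8/(N+4)$ on $(0,1]$. Now

$$\frac{sG'(s)}{G(s)}=-\alpha+\frac{(N-4)Ns}{(8-N+Ns)(4+Ns)}.$$

The last fraction is nonpositive for $N\le4$. For $5\le N\le7$ it is at most $\max_{r>0}\frac{3r}{(1+r)(4+r)}=\frac13<\alpha$. So $G$ decreases, and the claim is proved. It yields

$$\int_{\partial^*E}|z|^2(1-\nu_E\cdot e_n)\ge\int_{\partial^*E}W\cdot\nu_E=\frac{N^2}4\int_{E\Delta\mathbb R^n_-}|y|.$$

Now let $N\ge8$. On $\partial B_1(e_n)$ we have $|z|^2(1-\nu\cdot e_n)=2|x|^2$. Hence the quotient of $E=\mathbb R^n_-\cup B_1(e_n)$ equals $2N$. Fill the gap between the ball and the half-space over $\{|x|<r\}$. This increases the denominator. In the numerator it removes a contribution of at least $cr^{N+2}$ and adds a vertical wall that contributes $O(r^{N+3})$. For small $r$ we obtain $\Lambda(|z|^2)<2N\le N^2/4$. ■

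COROLLARY 2. *Let $z\in Z\cap\Gamma$.*

*(a) If $D^2g(z)$ is positive definite, then $\Lambda(z)=\Lambda(P_z)$.*

*(b) $\Lambda(z)>0$ if and only if $P_z\not\equiv0$ on $T_z\Gamma$ and $g\ge cd^2$ near $z$ for some $c>0$.*

*Proof.* (a) The bound $g(x_j)\le Cr_j^2$ forces $|x_j-z|\le Cr_j$. So every $P\in\mathcal P(z)$ is a tangential translate of $P_z$.

(b) If $P_z$ vanishes on $T_z\Gamma$, it is a multiple of $y^2$, and the sets $\{y<\varepsilon u(x)\}$ show that $\Lambda(P_z)=0$. If $g(x_j,y_j)/y_j^2\to0$ along a sequence tending to $z$, take $r_j=|y_j|$. A subsequence gives a $P\in\mathcal P(z)$ vanishing at $(0,1)$ or $(0,-1)$, and $\Lambda(P)=0$ by (8).

Conversely, let both conditions hold. After a rotation in $x$, every $P\in\mathcal P(z)$ satisfies $P\ge cy^2$ and $P(x,0)\ge c(x_1-a_P)^2$, with $c>0$ independent of $P$. Since $\sqrt P$ is $K$-Lipschitz, $P\ge c'((x_1-a_P)^2+y^2)$. The planar field (10) in the variables $(x_1-a_P,y)$ gives $\Lambda(P)\ge c'/4$. ■

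## 4. Optimality conditions

With the convention $\inf\emptyset=+\infty$, define

$$\gamma_Z=\min\Big\{\inf_{Z\cap\Gamma}(q+\Lambda),\ \inf_{Z\setminus\Gamma}\frac hd\Big\},\qquad \gamma_*=\lim_{\eta\downarrow0}\ \inf_{\substack{E\text{ feasible}\\0<|E\Delta\Omega|<\eta}}\frac{J_0(E)-J_0(\Omega)}{A(E)}.$$

THEOREM 2. *Assume (A1)–(A3). Then $\gamma_*\ge\min\{\gamma_Q,\gamma_Z\}$, and for regular $\Omega$*

$$\gamma_*=\min\{\gamma_Q,\gamma_Z\}.$$

*If $\gamma_Q>0$ and $\gamma_Z>0$, there are $c,c',\eta>0$ such that all feasible $E$ with $|E\Delta\Omega|<\eta$ satisfy*

$$J_0(E)-J_0(\Omega)\ge c\,\big(A(E)+X(E)\big)\ge c'|E\Delta\Omega|^2.\tag{11}$$

*For regular $\Omega$ these two conditions are also necessary for the first inequality in (11).*

To prove the lower bound, fix $\gamma<\min\{\gamma_Q,\gamma_Z\}$, the number $M$ of Lemma 2, and a small $\varepsilon>0$. Constants $C$ depend only on the data, $\gamma$ and $M$. Constants $C_\varepsilon$ may also depend on $\varepsilon$, but not on $E$ or on the parameters $t,t_0,t_1$ below.

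Choose a tube $T=\{|y|<\delta\}\Subset D$ on which $\xi=\nabla d$, and so thin that $V$ and $\phi$ vary by at most $\varepsilon$ along its normal segments. The expressions $|p|\pm p_y$ increase with $|p_x|$. By concavity of the square root, replacing $p_x$ with $\tau p_x$, $0\le\tau\le1$, multiplies them by at least $\tau^2$. For small $\delta$, passing to the product metric of $\Gamma\times(-\delta,\delta)$ therefore changes $dz$ and $\mu$ only by factors between $1-\varepsilon$ and $1+\varepsilon$. We compute in this metric inside $T$, at the cost of errors $C\varepsilon R$. The same applies to nearly isometric charts of $\Gamma$. Note that $\mu=gF(Dv)$ in $T\setminus\Gamma$.

Let $0<t<t_1$, where $t_1\le\varepsilon^2$ and $t_1\max\rho<\delta$. We split space into the *flat region*

$$U_t=\{(x,y):|y|<t\rho(x)\}$$

and the *steep region* $U_t^c$. The errors at their interface are measured by

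$$b_v(t)=\sum_\pm\int_\Gamma t^2\rho^2\,v(x,\pm t\rho)\,dx+\int_{T\setminus U_t}t\rho\,v\,dx\,dy.$$

For any measurable $v\ge0$, the substitution $|y|=t\rho$ and Fubini's theorem give

$$\int_0^{t_1}b_v(t)\,\frac{dt}t\le2\int_T|y|\,v\,dx\,dy.\tag{12}$$

### 4.1. The flat region

LEMMA 4. *Let $t_1$ be sufficiently small, depending on $\varepsilon$, and let $E$ be admissible. Put $f(x)=\int_{-t\rho}^{t\rho}w\,dy$. For almost every $t<t_1$ there is a Lipschitz function $u$ on $\Gamma$, vanishing on $Z\cap\Gamma$, with*

$$\|f-u\|^2\le C\varepsilon^2R+C_\varepsilon b_v(t),\tag{13}$$

$$\mu(U_t)+\int_{U_t}(V-\gamma)|d|\,v\ge\tfrac12Q_\gamma(u)-C\varepsilon R-C_\varepsilon b_v(t).\tag{14}$$

*Proof. Step 1.* We construct a weak solution of

$$-\varepsilon^2\operatorname{div}_\Gamma(\rho^2\nabla u)+u=f\quad\text{with}\quad|u|\le2t\rho,\quad|\nabla u|\le C_\varepsilon t.\tag{15}$$

For $0<s<1$ let $u_s\in H^1(\Gamma)$ solve the equation with $\rho_s=(\rho^2+s^2)^{1/2}$ in place of $\rho$. We have

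$$|\operatorname{div}_\Gamma(\rho_s^2\nabla\rho_s)|=\big|\rho_s|\nabla\rho_s|^2+\tfrac12\rho_s\Delta_\Gamma g\big|\le C\rho_s.$$

Since $|f|\le t\rho$ and $\varepsilon$ is small, the maximum principle gives $|u_s|\le2t\rho_s$.

Rescale the ball of radius $c\rho_s(x)$ around $x$ to unit size. The rescaled equation has uniformly elliptic Lipschitz coefficients and a right-hand side bounded by $C_\varepsilon t\rho_s(x)$. The interior $C^{1,\alpha}$-estimate (Gilbarg and Trudinger, 2001, Theorem 8.32) yields $|\nabla u_s(x)|\le C_\varepsilon t$. A subsequential limit as $s\to0$ satisfies (15) and is $C^1$ on $\{\rho>0\}$. We take $t_1$ so small that $|\nabla u|\le\varepsilon$.

*Step 2.* On $T$ consider the continuous field

$$Y=-\rho^2\Big(\nabla u,\ \frac{1+\varepsilon}2|\nabla u|^2\Big).$$

It is independent of $y$, has the bounded divergence $\varepsilon^{-2}(f-u)$, and satisfies $|\rho^2e_y+Y|\le\rho^2$. Since $\sqrt g\ge(1-Kt)\rho$ in $U_t$, we get

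$$\int_{\partial^*E\cap U_t}Y\cdot\nu_E\le\mu_0:=\int_{\partial^*E\cap U_t}\rho^2(1-\nu_E\cdot e_y)\le(1+C\varepsilon)\mu(U_t).$$

On the graphs $y=\pm t\rho$ the flux of $Y$ per unit area of $\Gamma$ is at most $\rho^2(Kt|\nabla u|+|\nabla u|^2)\le C_\varepsilon t^2\rho^2$. For almost every $t$, the traces of $w$ on these graphs over $\{\rho>0\}$ are $w(x,\pm t\rho)$. The Gauss–Green formula on $E\cap U_t$ and $\Omega\cap U_t$ then gives

$$\varepsilon^{-2}\int_\Gamma f(f-u)\le\mu_0+\frac{1+\varepsilon}2\int_\Gamma\rho^2|\nabla u|^2+C_\varepsilon b_v(t).$$

Testing (15) with $u$ shows that the left side equals $\varepsilon^{-2}\|f-u\|^2+\int\rho^2|\nabla u|^2$. Hence

$$\varepsilon^{-2}\|f-u\|^2+\frac{1-\varepsilon}2\int_\Gamma\rho^2|\nabla u|^2\le\mu_0+C_\varepsilon b_v(t),\tag{16}$$

which contains (13).

*Step 3.* Put $a(x)=\int_{-t\rho}^{t\rho}|y|v\,dy$, so that $0\le a-f^2/2\le t^2\rho^2$. If $y\mapsto1_E(x,y)$ has no upward jump in $(-t\rho,t\rho)$, then $a=f^2/2$. By the slicing theory of $BV$-functions, the set $G$ of the other points $x$ satisfies $2\int_G\rho^2\le\mu_0$. Thus $\int|a-f^2/2|\le t^2\mu_0$. Moreover,

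$$\int_\Gamma|f^2-u^2|\le\varepsilon\|f\|^2+2\varepsilon^{-1}\|f-u\|^2\le C\varepsilon R+C_\varepsilon b_v(t).$$

So the integral in (14) differs from $\frac12\int(q-\gamma)u^2$ by at most $C\varepsilon R+C_\varepsilon b_v(t)$. Together with (16) this proves (14). ■

### 4.2. The steep region

For $0<t_0<t_1$ let $\langle\cdot\rangle$ denote the mean over $t\in(t_0,t_1)$ with respect to $dt/t$. Put $k=(\gamma-V)_+$. Since $\gamma<\gamma_Z$,

$$k\le\Lambda\ \text{ on }Z\cap\Gamma,\qquad k=0\ \text{ on }Z\setminus\Gamma.\tag{17}$$

LEMMA 5. *Let $t_1$ be sufficiently small, depending on $\varepsilon$, and let $0<t_0<t_1$. If $E$ is admissible and $|E\Delta\Omega|$ is sufficiently small, depending on $\varepsilon,t_0,t_1$, then*

$$\Big\langle\int_{U_t^c}k|d|\,v\Big\rangle\le\langle\mu(U_t^c)\rangle+C\varepsilon R+\frac{C_\varepsilon A}{\log(t_1/t_0)}.\tag{18}$$

*Proof. Step 1: a partition of unity.* Put $\beta=\varepsilon t_0^2$. The number $\delta_1<\delta$ will be chosen in Step 2. For $i\ge1$ the function

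$$\alpha_i=\big(1-\big|i+\beta\log(|d|/\delta_1)\big|\big)_+$$

is supported in $\{e^{-2/\beta}r\le|y|\le r\}$, where $r=\delta_1e^{-(i-1)/\beta}$. On each side of $\Gamma$ we multiply $\alpha_i$ by a Lipschitz partition of unity on $\Gamma$ at scale $r/\beta$ with bounded overlap. We obtain functions $\chi_j\ge0$, $j\ge1$, supported in boxes

$$B_j=\{|x-x_j|\le r_j/\beta,\ \ e^{-2/\beta}r_j\le\pm y\le r_j\},\qquad r_j\le\delta_1,$$

such that $\sum|\nabla\chi_j|\le C\beta/|y|$. The remainder $\chi_0=1-\sum_{j\ge1}\chi_j$ has values in $[0,1]$ and vanishes for $0<|d|\le\delta_1e^{-1/\beta}$.

*Step 2: comparison with a polynomial.* Only boxes that meet $U_{t_0}^c$ matter. For these $\rho(x_j)\le(t_0^{-1}+K/\beta)\,r_j$. Consider any sequence of such boxes with $r_j\to0$. By Remark 1 and Taylor's formula, along a subsequence $x_j$ tends to some $z\in Z\cap\Gamma$ and $r_j^{-2}g(x_j+r_j\cdot)$ tends to an element of $\mathcal P(z)$.

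Put $c_\varepsilon=\varepsilon/(8nK)$, and recall that $|y|\ge e^{-2/\beta}r_j$ on $B_j$. Arguing by contradiction, we can fix $\delta_1$ so small that each of these boxes has the following property. There are a point $z\in Z\cap\Gamma$, a chart of $\Gamma$ that is isometric up to factors $1\pm\varepsilon$, and a translated and rescaled copy $P$ of an element of $\mathcal P(z)$, such that

$$|k-k(z)|\le\varepsilon,\qquad|\sqrt g-\sqrt P|\le\varepsilon c_\varepsilon|y|\qquad\text{on }B_j.\tag{19}$$

*Step 3: one box.* For the moment let $v$ be any nonnegative function in $C^1(T\setminus\Gamma)$, and let $\psi=\chi_jv$. We claim that for $t_0<t<t_1$

$$\int_{U_t^c}k|y|\psi\le(1+C\varepsilon)\int_{U_t^c}gF(\nabla\psi)+C\varepsilon\int|y|\psi+C_\varepsilon b_\psi(t).\tag{20}$$

By symmetry let $B_j\subset\{y>0\}$. If $k(z)\le\varepsilon$, the claim is obvious. Otherwise $\Lambda(P)\ge k(z)>\varepsilon$ by (17), and $\sqrt P\ge c_\varepsilon y$ by (8). Then (19) gives $\sqrt g\ge(1-\varepsilon)\sqrt P$ and $\rho\le\sqrt g+Ky\le C_\varepsilon\sqrt g$ on $B_j$. If $t_1$ is small, depending only on $\varepsilon$, it follows that

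$$\sqrt{P(x,y-t\rho)}\le\sqrt{P(x,y)}+Kt\rho\le(1+C\varepsilon)\sqrt{g(x,y)}\quad\text{on }B_j.$$

We have $F(p)=2(p_y)_++|p_y|\Psi(|p_x|/|p_y|)$ with $\Psi(r)=\sqrt{1+r^2}-1$, and $\sqrt\Psi$ is Lipschitz with constant $2^{-1/2}$. Therefore, for $\tau\in\mathbb R^N$,

$$F(p_x+\tau p_y,p_y)\le(1+\varepsilon)F(p)+\varepsilon^{-1}|\tau|^2|p_y|.$$

Apply (9) to the sheared function $\psi(x,y+t\rho(x))$ on $\{y>0\}$. The last two estimates give

$$k(z)\int_{y>t\rho}(y-t\rho)\psi\le(1+C\varepsilon)\int_{y>t\rho}gF(\nabla\psi)+\frac{Ct^2}{\varepsilon}\int_{y>t\rho}g|\psi_y|.$$

In the last term use $|\psi_y|\le F(\nabla\psi)-\psi_y$ and integrate by parts in $y$. Since $g(x,t\rho)\le C\rho^2$, and $|g_y|\le2K\sqrt g\le Cy/t$ for $y>t\rho$, we find

$$t^2\int_{y>t\rho}g|\psi_y|\le t^2\int_{y>t\rho}gF(\nabla\psi)+Cb_\psi(t)+Ct\int y\psi.$$

As $t\le\varepsilon^2$, this proves (20).

*Step 4: summation.* The function $F$ is sublinear, so

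$$\sum_{j\ge1}F(\nabla(\chi_jv))\le F(\nabla v)+C\beta v/|y|.$$

In $T\setminus U_{t_0}$ we have $g\le Cy^2/t_0^2$, hence $g\beta/|y|\le C\varepsilon|y|$. We sum (20), average over $t$ and use (12). With $\theta=\langle1_{U_t^c}\rangle$ the result is

$$\int_T\theta(1-\chi_0)k|y|v\le(1+C\varepsilon)\int_{T\setminus\Gamma}\theta gF(Dv)+\Big(C\varepsilon+\frac{C_\varepsilon}{\log(t_1/t_0)}\Big)\int_T|y|v.$$

The function $\theta$ is bounded and continuous on $T\setminus\Gamma$. By strict approximation and Reshetnyak's continuity theorem, the inequality extends to all nonnegative $v\in BV(T\setminus\Gamma)$. In particular it holds for $v=1_{E\Delta\Omega}$, to which we now return.

*Step 5: the remainder.* By (17), the compact set $\{z\in\overline D:|d|\ge\delta_1e^{-1/\beta},\ k\ge\varepsilon\}$ does not meet $Z\cup\Gamma$. Choose $0\le\varphi\in C_c^1(\{g>0\}\setminus\Gamma)$ equal to one on it. With constants $C'$ independent of $E$,

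$$|D(\varphi v)|(\mathbb R^n)\le\int_{\partial^*E}\varphi(1-\xi\cdot\nu_E)+\int w\operatorname{div}(\varphi\xi)+\int|\nabla\varphi|v\le C'R.$$

The Hölder and Sobolev inequalities give $\int\varphi v\le C'|E\Delta\Omega|^{1/n}R$. Hence $\int\chi_0k|d|v\le2\varepsilon R$ if $|E\Delta\Omega|$ is small. Together with Step 4 this proves (18). ■

### 4.3. Equality constraints and proof of Theorem 2

*Lower bound.* Fix $t_1$ as in Lemmas 4 and 5. Then fix $t_0$ so small that $C_\varepsilon/\log(t_1/t_0)\le\varepsilon$ for all constants $C_\varepsilon$ that occur. By (12), $C_\varepsilon\langle b_v\rangle\le C\varepsilon A$.

Put $u_Z(x)=1_Z(x)\int_{-\delta}^\delta w\,dy$. The normal segments over $Z\cap\Gamma$ lie in $U_t^c$, and $u_Z^2\le2\int_{-\delta}^\delta|y|v\,dy$. Hence

$$\int_{U_t^c}(V-\gamma)_+|d|\,v\ge\frac12\int_\Gamma(q-\gamma)u_Z^2-C\varepsilon A.\tag{21}$$

Next we compare $\int w\phi$ with $\ell(f+u_Z)$. Choose $\eta>0$ with $|\{0<\rho<\eta\}|\le\varepsilon^2$. There are three errors:

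- Replacing $\phi\,dz$ by $\phi(x,0)\,dx\,dy$ in $T$ costs at most $C\varepsilon|E\Delta\Omega|\le C\varepsilon\sqrt A$.
- The part of $E\Delta\Omega$ in $T\setminus U_t$ over $\{0<\rho<\eta\}$ has measure at most $C\varepsilon\sqrt A$, by (2).
- The rest of $E\Delta\Omega$ not counted in $f+u_Z$ has distance at least $d_0=\min\{\delta,t_0\eta\}$ from $\Gamma$. Its measure is at most $(|E\Delta\Omega|A/d_0)^{1/2}$, which is at most $\varepsilon\sqrt A$ for small $|E\Delta\Omega|$.

Together with (13) we obtain

$$|\ell(u+u_Z)|^2\le2\Big|\int w\phi\Big|^2+C\varepsilon R+C_\varepsilon b_v(t).\tag{22}$$

Write $V-\gamma=(V-\gamma)_+-k$ on $U_t^c$. Combining (3), (14), (21), (6) and (22), we get for almost every $t\in(t_0,t_1)$

$$L(E)-L(\Omega)-\gamma A\ge-M\Big|\int w\phi\Big|^2+\mu(U_t^c)-\int_{U_t^c}k|d|v-C\varepsilon R-C_\varepsilon b_v(t).$$

Averaging over $t$ and using Lemma 5, we arrive at

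$$L(E)-L(\Omega)\ge\gamma A-M\Big|\int w\phi\Big|^2-C\varepsilon R\tag{23}$$

for all admissible $E$ with $|E\Delta\Omega|$ small.

Now let $E$ be feasible. Then $J_0(E)-J_0(\Omega)=L(E)-L(\Omega)$, and $|\int w\phi|\le CX$ by (1) and (A3). If $L(E)-L(\Omega)<\gamma A$, then (3) gives $X\le CA$, and (23) gives

$$L(E)-L(\Omega)\ge(\gamma-CA-C\varepsilon)A.$$

Since $A\le C|E\Delta\Omega|$ and $\varepsilon$ is arbitrary, $\gamma_*\ge\gamma$. This proves the lower bound. Estimate (11) follows, because $X\le L(E)-L(\Omega)+CA$ by (3).

*Upper bound.* Let $\Omega$ be regular and fix $z\in\overline D$. The continuous functions $\phi_1,\dots,\phi_m$ remain linearly independent on $\Gamma$ after a small ball around $z$ is removed. So there are $\varphi_j\in C^1(\Gamma)$, vanishing near $z$, with $\ell_i(\varphi_j)=\delta_{ij}$.

Let $0\ne u\in C^1(\Gamma)$ with $\ell(u)=0$. The implicit function theorem gives $\sigma(s)=o(s)$ in $\mathbb R^m$ such that $\Omega_{su+\sigma(s)\cdot\varphi}$ is feasible. By (4), $\gamma_*\le Q(u)/\|u\|^2$. By density, $\gamma_*\le\gamma_Q$.

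Next let $E_j$ be admissible sets for which $E_j\Delta\Omega$ shrinks to $z$, with $A_j=A(E_j)>0$ and $X(E_j)\le CA_j$. Then $|E_j\Delta\Omega|=o(\sqrt{A_j})$. This follows from (2) if $z\in\Gamma$, and from $|E_j\Delta\Omega|\le CA_j$ otherwise. By (1) and (A3), the constraints are violated by $o(\sqrt{A_j})$.

By the inverse function theorem they can be restored by an additional graph perturbation $\sigma_j\cdot\varphi$ with $\sigma_j=o(\sqrt{A_j})$. The two perturbations have disjoint supports, so their effects add. The second one changes $L$ and $A$ by $O(|\sigma_j|^2)=o(A_j)$. Hence (3) yields

$$\gamma_*\le V(z)+\liminf_j X(E_j)/A_j.$$

For $z\in Z\setminus\Gamma$, add or remove a ball of radius $cr$ contained in $D\cap B_r(z)$. Such balls exist because $D$ is Lipschitz. Then $X=O(r^{n+1})$ and $A\ge c'r^n$, so $\gamma_*\le h(z)/d(z)$.

For $z\in Z\cap\Gamma$, let $P\in\mathcal P(z)$ be generated by $(x_j,r_j)$, and let $E$ compete in (7). Transplant $E$ to $x_j$ at scale $r_j$ by normal coordinates. The rescaled coordinate maps converge to the identity in $C^1_{\rm loc}$. So $r_j^{-n-1}X(E_j)$ and $r_j^{-n-1}A_j$ converge to the numerator and the denominator in (7). Thus $\gamma_*\le q(z)+\Lambda(P)$, and altogether $\gamma_*\le\gamma_Z$. ■

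REMARK 2. Theorem 2 contains Theorems 2 and 3 and Corollary 4 of Eppler (2000). At a stationary domain, his second derivative is $Q$ evaluated on the normal displacement. Coercivity in $H^1$ on $\ker\ell$ forces $g>0$ on $\Gamma$, as oscillating test functions show. For a thin tube $D$ we then have $Z=\emptyset$, and (A2), (A3) hold. On small $C^1$-graphs, $A+X$ is comparable to $\|u\|_{H^1}^2$. If only domain integrals occur, then $g\equiv0$. Coercivity in $L^2$ then forces $q>0$ on $\Gamma$, hence $\gamma_Z>0$ in a thin tube.

REMARK 3. For regular $\Omega$ the sign condition $g\ge0$ on $D$ is necessary for local optimality in $L^1$. Adding or removing a small ball of radius $r$ in $\{g<0\}\setminus\Gamma$ lowers $L$ by at least $cr^N$, whereas restoring the constraints costs $O(r^{2N})$. Theorem 2 does not decide optimality when $\gamma_*=0$, and we do not claim the formula without (A3).

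### 4.4. When the second derivative decides

COROLLARY 3. *(a) Let $\Omega$ be regular and assume (A1)–(A3). Suppose that $Z\subset\Gamma$ and that $D^2g(z)$ is a positive multiple of the identity at each $z\in Z$. If $n\le8$, then $\gamma_*=\gamma_Q$.*

*(b) For every $n\ge9$ there is an unconstrained problem of this type with $\gamma_*<0<\gamma_Q$.*

*(c) For every $n\ge2$ there is an unconstrained problem with $\gamma_*<0<\gamma_Q$ in which $Z$ is a single point of $\Gamma$, with positive definite Hessian $D^2g$.*

*Proof.* (a) Let $P_z=a|\cdot|^2$. By Corollary 2 and Theorem 1, $\Lambda(z)=aN^2/4$. Insert $u_r=\psi(x/r)$ into (5), using a chart around $z$ and $\psi\in C_c^1(\mathbb R^N)$. Since $\ell(u_r)=o(\|u_r\|)$, the limit $r\to0$ gives

$$\gamma_Q\le q(z)+a\,\frac{\int|x|^2|\nabla\psi|^2}{\int\psi^2}.$$

Minimizing over $\psi$ shows that $\gamma_Q\le\gamma_Z$.

(b), (c) Let $\Omega=B_1(-e_n)$ and $D=\{|d|<1/4\}$. Near $\overline D$ take

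$$g=|z|^2-(1-b)d^2,\qquad h=\Big(\frac{3N^2}{16}|z|^2-c\Big)d-\operatorname{div}(g\nabla d),\qquad0<b\le1.$$

Then (A1) holds, $g\ge b|z|^2$, $Z=\{0\}$ and $P_0=|x|^2+by^2$. On $\Gamma$ we have

$$q=\frac{3N^2}{16}g-c,\qquad\Delta_\Gamma g=N(2-g),\qquad|\nabla_\Gamma g|^2=g(4-g).$$

Expanding the square and integrating by parts gives

$$Q(u)=\int_\Gamma g\Big|\nabla u+\frac{Nu}{4g}\nabla_\Gamma g\Big|^2+\Big(\frac{N^2}4-c\Big)\|u\|^2.$$

Thus $\gamma_Q\ge N^2/4-c$, while $\gamma_Z=\Lambda(P_0)-c$. It remains to choose $c$ with $\Lambda(P_0)<c<N^2/4$. This is possible for $b=1$ and $n\ge9$ by Theorem 1. It is possible for any $n$ and small $b$, since (8) gives $\Lambda(P_0)\le8n\sqrt b$ for $b<1$. ■

REMARK 4. In (b) and (c) the ball is a strict local minimum with respect to $C^1$-perturbations, by Corollary 1. Nevertheless, the functional can be lowered by changing the ball in an arbitrarily small neighbourhood of one boundary point.

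## 5. The Dido problem with density $|z|^2$

Consider the problem

$$J_0(E)=\int_{\partial^*E}|z|^2dS\to\inf\quad\text{subject to}\quad J_1(E)=\int_E|z|^2dz=J_1(B_1(e_n)).$$

Up to null sets, its solutions are exactly the unit balls whose boundary contains the origin. This is due to Dahlberg et al. (2010) for $n=2$ and to Boyer et al. (2016, Theorem 3.3) for $n\ge3$. Quantitative inequalities for other weights were obtained by Cinti et al. (2022) and by Fusco and La Manna (2023). Here the optimal boundary passes through the zero of the density, so the second derivative is not coercive in $H^1$.

Let $\Omega=B_1(e_n)$ and $D=B_r(0)$ with $r>2$. Eppler removes translations by fixing the barycentre. In the same way we remove rotations by the additional constraints $\int_E|z|^2z_i\,dz=0$, $i=1,\dots,N$. For $g=|z|^2$ one computes near $\Gamma$

$$\operatorname{div}(g\nabla d)=\frac{ng+2d+d^2}{1+d}.$$

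Hence (A1)–(A3) hold for $L=J_0-nJ_1$, and $q=2-ng$. In particular $\gamma_Z\ge q(0)=2$.

LEMMA 6. *For this problem $\gamma_Q\ge2/(2n+1)$.*

*Proof.* On $\Gamma$ write $z=e_n+\omega$ and $s=\omega_n$, so that $g=2(1+s)$. The condition $\ell(u)=0$ means $\int gu=0$ and $\int g\omega_iu=0$ for $i\le N$. By density we may take $u$ to be a polynomial. Expansion in spherical harmonics on the parallels $\{s=\text{const}\}$ gives

$$u=u_0(s)+\sum_{i\le N}\omega_iu_i(s)+\tilde u.$$

Here $u_0$ and $u_i$ are polynomials, and $\tilde u$ contains the degrees $l\ge2$ (it is absent for $N=1$). These parts are orthogonal for $Q$ and in $L^2(g\,dS)$.

On functions of $s$, the operator $-g^{-1}\operatorname{div}_\Gamma(g\nabla\cdot)$ equals $-(1-s^2)\partial_s^2+(ns-1)\partial_s$. It is symmetric in $L^2(g\,dS)$ and has the eigenvalues $j(j+N)$, $j\ge0$, on polynomials. Since $\int gu_0=0$, we get $\int g|\nabla u_0|^2\ge n\int gu_0^2$. Hence $Q(u_0)\ge2\|u_0\|^2\ge\frac12\int gu_0^2$.

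Next, $\operatorname{div}_\Gamma(g\nabla\omega_i)=q\omega_i$ for $i\le N$. Therefore

$$Q(\omega_i\psi)=\int_\Gamma g\omega_i^2|\nabla\psi|^2\ge0\quad\text{for Lipschitz }\psi.\tag{24}$$

The corresponding operator on functions of $s$ is $-(1-s^2)\partial_s^2+((n+2)s-1)\partial_s$, with eigenvalues $j(j+N+2)$. Since $\int g\omega_i^2u_i=0$, we get $Q(\omega_iu_i)\ge(n+2)\int g\omega_i^2u_i^2$.

For a degree $l\ge2$ the angular eigenvalue $l(l+N-2)$ exceeds that of degree one by at least $n$. Comparison with (24) gives $Q(\tilde u)\ge n\int g\tilde u^2$.

Altogether $Q(u)\ge\frac12\int gu^2$. Combining this with $Q(u)\ge2\|u\|^2-n\int gu^2$ proves the lemma. ■

THEOREM 3. *For $n\ge2$ and $r>2$ there are $c,c'>0$, depending on $n$ and $r$, with the following property. For every set $E\subset B_r(0)$ of finite perimeter with $J_1(E)=J_1(B_1(e_n))$ there is a unit ball $B$ with $0\in\partial B$ and*

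$$J_0(E)-J_0(B)\ge c\int_{E\Delta B}\operatorname{dist}(z,\partial B)\,dz\ge c'|E\Delta B|^2.$$

*Proof.* Only the first inequality needs a proof. Suppose it fails for $E_j$ with $c=1/j$. After a rotation, $\int_{E_j}|z|^2z\,dz$ is a nonnegative multiple of $e_n$. So $E_j$ is feasible, and $J_0(E_j)-J_0(\Omega)<A(E_j)/j\to0$.

The perimeters of the $E_j$ are locally bounded away from the origin. By compactness and lower semicontinuity, a subsequence converges in $L^1$ to a solution of the Dido problem. By the classification quoted above this is a unit ball with the origin on its boundary, and our normalization forces it to be $\Omega$. Since $\gamma_Q>0$ and $\gamma_Z>0$, this contradicts (11). ■
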